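\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Controllability is equivalent to finite-time stabilizability at non-degenerate eigenstates of multi-level quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a closed $n$-level quantum system and an eigenstate of its intrinsic Hamiltonian whose eigenvalue is simple. We prove that a continuous time-invariant feedback can make this state finite-time stable if and only if the system is pure-state controllable. Nothing is assumed about the number of fields, the couplings or the resonances. The feedback can have arbitrarily small amplitude, and it steers an open set of full measure exactly to the target. The result follows from a local theorem for smooth control-affine systems that satisfy the Lie rank condition and whose linearized drift has only nonzero imaginary eigenvalues. Small-time local controllability is not needed. The settling time is bounded near the target, but for some systems it cannot be continuous there. The proof establishes existence and gives no explicit bound on this time.
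\end{abstract}

\section{Introduction}
Preparing an energy eigenstate is a basic task of quantum control, and feedback design on a model is a common way to compute the required fields. A Lipschitz feedback reaches its target only asymptotically, whereas a continuous non-Lipschitz one may reach it in finite time \cite{BB}. Fractional-power laws were proposed for two-level systems by Kuang et al.\ \cite{KGD} and Li et al.\ \cite{LWW}. Su et al.\ \cite{SKD} carried this design over to ladders with one field per transition, and left other structures as an open direction. We do not use their convergence claim, whose final Lyapunov inequality contains a phase factor that is not bounded away from zero.

For general structures there are two obstacles. The linearization at the target is usually uncontrollable, and then the standard Lyapunov design fails even asymptotically \cite{MRT}. Beauchard et al.\ \cite{BCMR} recovered asymptotic convergence when a small constant field makes the linearization controllable, but this does not always happen. The second obstacle is that the system need not be small-time locally controllable. This property underlies the finite-time designs for linear and homogeneous systems \cite{BB2,WCM}, as well as Coron's general theorem on time-periodic feedback \cite{Cor95}. Without it, Coron and Rivas \cite{CR} obtained exponential stabilization of a class of quadratic systems by time-varying feedback.

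This paper makes three contributions. First, we prove local finite-time stabilizability by continuous time-invariant feedback for every smooth control-affine system that satisfies the Lie rank condition and whose linearized drift has only nonzero imaginary eigenvalues (Theorem~\ref{T2}). Second, we deduce that an eigenstate with a simple eigenvalue is finite-time stabilizable exactly when the quantum system is controllable, and that it is then almost globally so (Theorem~\ref{T3}). Third, we show that this cannot be proved through an inequality $\dot V\le-cV^\alpha$, since an anharmonic ladder with one field admits none.

The controller first gathers the trajectories near one \emph{growing} exponential solution. It then leads them along a family of solutions whose decay rate increases to infinity. This rate acts like a hysteresis variable \cite{Pri}, and the main work is to make it a function of the state. We use graded approximations \cite{BS}, the return method and nonsingular inputs \cite{Cor92,Son}, damping and forwarding \cite{JQ,MP}, and density functions \cite{Ran}.

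\section{System Model and Control Problem}
Let $n\ge2$, let $H_0=\diag(\lambda_1,\dots,\lambda_n)$, and let $H_1,\dots,H_r$ be arbitrary Hermitian matrices. The state obeys
\begin{equation}\label{schr}
i|\dot\psi\rangle=\Big(H_0+\sum_{j=1}^rH_ju_j\Big)|\psi\rangle,\qquad u_j\in\R .
\end{equation}
We identify states that differ by a phase. The state space is then $\PP=\mathbb{CP}^{n-1}$, on which \eqref{schr} takes the form
\begin{equation}\label{aff}
\dot z=f_0(z)+\sum_{j=1}^ru_jf_j(z).
\end{equation}
The target is $|\psi_f\rangle=[0,\dots,0,1]^T$, and we assume $\lambda_k\ne\lambda_n$ for $k<n$. In the chart $z_k=\psi_k/\psi_n$, the target is the origin and the drift is $\dot z_k=-i(\lambda_k-\lambda_n)z_k$.

The system is \emph{controllable} if any point of $\PP$ can be steered to any other. Equivalently, the group generated by the $e^{-itH_j}$ acts transitively on $\PP$ \cite{AD}. Since it acts by isometries, this holds as soon as one orbit is open. A controllable system therefore satisfies the following conditions with $N=n-1$.
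\begin{itemize}
\item[(A1)] The $f_j$ are smooth near $0\in\R^{2N}$, $f_0(0)=0$, and all eigenvalues of $Df_0(0)$ lie in $i\R\setminus\{0\}$.
\item[(A2)] The fields $f_0,\dots,f_r$ are \emph{bracket generating} at $0$: with their iterated brackets, they span $\R^{2N}$ there.
\end{itemize}
A feedback $u(z)$ is \emph{admissible} if it is continuous, vanishes at the target, and is locally Lipschitz elsewhere. As in \cite{BB}, the target is \emph{finite-time stable} if it is Lyapunov stable and every nearby solution reaches it at a finite time, called the settling time. Solutions are then unique in forward time. Unlike \cite{KGD}, we do not require the settling time to be continuous; Section~\ref{S5} shows why.

\section{Finite-Time Controller Design}\label{S3}
In this section we assume only (A1) and (A2). The letter $C$ denotes positive constants. Lemmas~\ref{L1}--\ref{L4} are proved in the Appendix.

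\subsection{Normal Form}
We first reduce to one input. By (A2) we may assume $f_1(0)\neq0$. Choose coordinates $(a,\xi)$ in which $f_1=\partial_a$, and let $F_{jk}(\xi)$ be the Taylor coefficient of $a^k$ in the $\xi$-component of $f_j$. Together with $\partial_a$, the $F_{jk}$ and the $\ad_{f_1}^kf_j$ generate the same module up to any finite order at $0$. Hence (A2) holds if and only if the $F_{jk}$ are bracket generating at $\xi=0$.

The $F_{jk}$ with $k<k_0$ suffice, for some $k_0\ge2$. If $r>1$, set $u_r=ta^{k_0}$ with a constant $t$. This preserves $Df_0(0)$ and the $F_{0k}$ with $k<k_0$, and it replaces $F_{0,k_0+k}$ by $F_{0,k_0+k}+tF_{rk}$. For large $t$, (A2) therefore holds without $f_r$. By repetition we may assume $r=1$.

Apply Lemma~\ref{L1} with weight $0$ for $f_0$ and weight $1$ for $f_1$. The principal part of the system is a neutral chain \eqref{chain}. After a rescaling, its first equation is $\dot z_1=i\nu_1z_1+u$. Project along the orbits of $f_1$ onto $\{\Re z_1=0\}$, and let $\xi=(Y,\zeta)$ be the values of $(\Im z_1/\nu_1,z_2,\dots,z_N)$ at the projected point. Redefine $a$ as the derivative of $Y$ along $f_0$. This gives coordinates in which
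\begin{equation}\label{nf}
\dot a=U,\qquad \dot Y=a,\qquad \dot\xi=F(\xi,a)+R(\xi,a),\qquad F=\sum_ka^kF_k(\xi).
\end{equation}
Here $a$ and $Y$ have weight $1$, and the real coordinates $\xi_i$ have weights $d_i$. Each component of $F$ is a homogeneous polynomial of the corresponding weight. With $m=2\prod d_i$, put
\[
\Delta_t\xi=(t^{d_i}\xi_i)_i,\qquad \|\xi\|^m=\sum_i\xi_i^{m/d_i},\qquad \rho^m=a^m+\|\xi\|^m .
\]
Under dilation, the change of coordinates converges smoothly to the one for the chain. Hence $|R_i|\le C\rho^{d_i+1}$ and $U=(1+O(\rho))u+O(\rho)$, and we may treat $U$ as the control.

By the first paragraph, the $F_k$ are bracket generating. Apply Lemma~\ref{L1} again, now with weight $1$ for every $F_k$ and with $F_1$ as the first basis field. The new coordinate map commutes with the dilations, so it is a polynomial diffeomorphism that preserves the form \eqref{nf}. The other basis fields annihilate $Y$, so $Y$ is still the first coordinate. Each $\xi_i$ now has a second weight $l_i\ge1$. Every monomial $a^k\xi^\beta$ in the $i$th component of $F$ satisfies
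\begin{equation}\label{wts}
k+\sum_j\beta_jd_j=d_i,\qquad \sum_j\beta_jl_j\ge l_i-1 .
\end{equation}

On $\{Y>0\}$ define
\[
s=-\ln Y,\qquad \mu=-a/Y,\qquad x=\Delta_{1/Y}\zeta\in\R^p,\qquad p=2N-2 .
\]
When $R$ is dropped, $\dot s=\mu$ and $\dot x=G(x,\mu)$ with $G$ polynomial. Thus $\mu$ is the decay rate of $Y$. The chain structure gives the following.
\begin{itemize}
\item[(G1)] The block of weight $d$ of $G$ is $(J_d+d\mu I)x_d$ plus a function of $\mu$ and of the lower blocks. The matrix $J_d$ has only nonzero imaginary eigenvalues.
\end{itemize}
To treat large rates, we introduce a parameter $c$ and put
\[
\kappa=\sqrt{1+c^2},\qquad \vartheta=\arctan c,\qquad \Lambda=\diag(\kappa^{d_i-l_i}),\qquad G_c(y,w)=\kappa^{-1}\Lambda^{-1}G(\Lambda y,\kappa w).
\]
Smoothness at $c=\infty$ always refers to the variable $\vartheta$. By \eqref{wts}, $G_c$ is a polynomial in $(y,w,1/\kappa)$, and $G_\infty$ comes from the principal parts of the $F_k$ for the weights $l_i$. Lemma~\ref{L1} therefore gives a second property.
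\begin{itemize}
\item[(G2)] For every $c$, including $c=\infty$, the fields $w\partial_s+G_c(\cdot,w)$, with $w$ in any open interval, are bracket generating everywhere.
\end{itemize}

\subsection{A Monotone Family of Feedbacks}
We now regard $\mu$ as a control and look for a feedback with decay rate close to $c$. The feedback must increase with $c$, so that $c$ can be recovered from the state.

\begin{thm}\label{T1}
Assume (A1) and (A2). Let $\Omega\ge4$ and $I=[-\Omega-1,\infty]$, and let $x_*$ be the zero of $G(\cdot,-\Omega)$. There is a smooth function $M(c,s,x)$ on $\R^{2+p}$, periodic in $s$, with the following properties.
\begin{itemize}
\item[(i)] $M=c$ for $c\le-1$, $|M-c|\le\kappa/4$, and $C^{-1}\le\partial_cM\le C$.
\item[(ii)] The function $w(c,s,y)=\kappa^{-1}M(c,s,\Lambda y)$ is smooth up to $c=\infty$ and does not depend on $y$ for large $|y|$.
\item[(iii)] The frozen system $c'=0$, $s'=w$, $y'=G_c(y,w)$ on $I\times S^1\times\R^p$ has a compact asymptotically stable set $\mathcal A$, whose fibre over $c=-\Omega$ is the circle $x=x_*$.
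\end{itemize}
\end{thm}

\noindent\textbf{Proof.} If $N=1$, take $M=c$. Let $N\ge2$.

For large $L$, fix a smooth \emph{switch} $\chi_L(\tau,\sigma)\in[0,1]$. It is $L$-periodic in $\sigma$, nondecreasing in $\tau$, equal to $0$ for $\tau\le1$, and equal to $1$ for $\tau\ge2$. For each $\tau$, a period consists of an arc where $\chi_L=0$, an arc where $\chi_L=1$, and two arcs of length at most $1$. One of the first two has length at least $L/2-1$, and we call it the long arc. Every new period below is a multiple of the earlier ones.

\medskip\noindent\textbf{Step 1: rates near zero.}
Apply Lemma~\ref{L1} at the zero of $G(\cdot,0)$, giving weight $k$ to the coefficient of $\mu^k$. Dilate the new coordinates by $1/h$, call the result $X$, and put $\mu=hv$, $s=h\sigma$ and $c=h\tau$. As $h\to0$, the system converges smoothly on compact sets to a neutral chain together with $\dot\sigma=v$. Take $v^0$, $v^1$ and $\phi$ from Lemma~\ref{L3} with a small $\delta$. For $|\tau|\le3$, put
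\begin{equation}\label{neck}
v=\big(1-\chi_L(|\tau|,\sigma)\big)v^0+\chi_L(|\tau|,\sigma)\,v^1 .
\end{equation}
For $1\le|\tau|\le2$, the functions $v^0$ and $v^1-v^0$ are close to $\tau/2$. Hence $\sigma$ moves monotonically in this range, and $\partial_\tau v\ge1/4$ everywhere.

Consider the limit system. Let $K$ be a ball containing the ultimate bounds for $v^0$ and $v^1$. Under either feedback, solutions from a bounded set remain in a bounded set. Thus solutions from $K$ stay, during four consecutive arcs, in a ball $K_1$ that does not depend on $L$. Let $K_2$ be a strictly larger ball. For large $L$, a solution from $K_2$ lies in $K$ at the end of every complete long arc. Consequently all solutions from $K_2$ lie in $K_1$ after some time $T$, uniformly in $\tau$ and $\sigma$. For $|\tau|\le1$ and $|\tau|\ge2$ this holds directly.

The return to the interior of $K_2$ at all times in $[T,2T]$ is stable under small perturbations, and it implies the return at all later times. So is the attraction of $K_2$ to the exponentially stable periodic solution when $2\le|\tau|\le3$. We may therefore fix a small $h>0$, and we may later perturb $\phi$ slightly in the uniform norm. In both cases we centre $v^1$ on the continuation of the periodic solution $\bar X_\tau$, which exists because $1$ is not a multiplier.

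Outside a ball containing all solutions from $K_2$, blend $v$ with $\tau(1+\phi)$ by a cutoff in $X$ alone. This preserves monotonicity. We obtain a feedback $M^0=hv$ for $|c|\le3h$ and all $(s,x)$, with $\partial_cM^0>0$. The $\omega$-limit set of $K_2$ is asymptotically stable. Over $2h\le|c|\le3h$ it consists of the periodic solutions.

\medskip\noindent\textbf{Step 2: periodic solutions for $|c|\ge2h$.}
Regard $\phi$ as a function of $s$, with period $P$. Put
\[
\mu_c(s)=c\,\big(1+\chi_0(c)\phi(s)\big),
\]
where $\chi_0$ is a fixed cutoff equal to $0$ for $c\le-1$ and to $1$ for $c\ge-1/2$. Since $\delta$ is small, $b:=\partial_c\mu_c$ is close to $1$.

By (G1), the diagonal blocks of $dy/ds=G_c(y,w)/w$ with input $w=\mu_c/\kappa$ have multipliers of modulus $e^{dP}$. By continuity, this also holds at $c=\infty$. There is thus a unique periodic solution $y_c(s)$, and it is smooth up to $c=\infty$. Put $x_c=\Lambda y_c$, and write the linearization as
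\begin{equation}\label{lin}
d\eta/ds=A_c(s)\eta+B_c(s)\omega .
\end{equation}
Differentiating the equation of $x_c$ in $c$ shows that
\[
e=\kappa\Lambda^{-1}\partial_cx_c=\kappa^{-1}\partial_\vartheta y_c+(c/\kappa)\diag(d_i-l_i)\,y_c
\]
is a periodic solution of \eqref{lin} with input $b$. It is also smooth up to $c=\infty$.

\medskip\noindent\textbf{Step 3: linear gains.}
Call a periodic gain $\omega=k(s)\eta$ \emph{good} if $ke<b$ for all $s$ and if it stabilizes \eqref{lin} exponentially in the direction in which $s$ moves. We show that every $c$ has a good gain. For $2h\le|c|\le3h$, the linearization of $M^0$ is good, and $|ke|$ is small there by Lemma~\ref{L3}. For $c<0$, the variable $s$ decreases and $k=0$ is good. It remains to treat $c\in[3h,\infty]$.

\textbf{Case 1:} $N\ge3$. By (G2), Lemma~\ref{L2} applies to this compact family of systems. The periodic solutions stay in a compact set when $\phi$ is slightly perturbed. We may thus replace $\phi$ by a nearby trigonometric polynomial for which every system \eqref{lin} is controllable. By analyticity it is controllable on every interval, and Lemma~\ref{L4} gives a good gain.

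\textbf{Case 2:} $N=2$. Here $\phi=0$, so the data are constant, $b=1$ and $e=-A_c^{-1}B_c$. Every Hurwitz gain is good, because
\begin{equation}\label{det}
1-ke=\det(A_c+B_ck)/\det A_c>0 .
\end{equation}
For finite $c$, the eigenvalues of $A_c$ are not real, so $(A_c,B_c)$ is controllable unless $\partial_cx_c=0$. By (G2), the rational function $x_c$ is not constant. There are thus finitely many exceptional $c>0$, and we take $3h$ smaller than all of them.

To check $c=\infty$, we choose the coordinates in \eqref{wts} explicitly. The principal part reads $\dot\zeta=i\nu\zeta+\sum_kp_ka^kY^{d-k}$. Subtracting a multiple of $Y^d$ from $\zeta$ removes $p_1$. Let $j\neq1$ be the largest index with $p_j\ne0$, and normalize $p_j=(-1)^j$. Then \eqref{wts} holds with second weights $d-j+1$ for $\Re\zeta$ and $d-j+2$ for $\Im\zeta$, and
\[
G_\infty=\big(dwy_1+w^j,\ \ dwy_2+\nu y_1+\mathrm{const}\cdot w^{j-1}\big).
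\]
At the equilibrium for $w=1$, the first entry of $B_\infty$ is $j-1\ne0$. Hence $(A_\infty,B_\infty)$ is controllable.

Near each exceptional value $c^*$, replace $\mu_c$ by $c+\delta'\chi_1(c)\sin(2\pi s/L')$. Here $\chi_1$ is a bump equal to $1$ near $c^*$, and $\delta'$ is so small that $b$ stays close to $1$. For each $c$ in the support, $|\mu_c(s)-c^*|\ge\delta'/2$ on an arc of at least a third of the period. The equation for $y_c$ is exponentially stable backward in $s$. So, as $L'\to\infty$, the data $(A_c,B_c,e/b)$ are uniformly close to those for the constant input $\mu_c(s)$.

On each unit interval of that arc, pole placement gives a gain that contracts by any prescribed factor. By \eqref{det}, it satisfies $ke<b$ once $L'$ is large. Elsewhere take $k=0$, which expands by a bounded factor on each unit interval. After cutting off smoothly at the ends of the intervals, we have a good gain.

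\smallskip
In both cases, a good gain remains good for nearby $c$. Cover the parameter range by finitely many intervals on which good gains are known. On each overlap, interpolate between the two gains by a switch, with $\tau$ an affine function of $c$. The condition $ke<b$ is convex. Stability holds for large $L$, because the long arc contracts arbitrarily strongly and the other three have bounded transition matrices. We obtain a smooth family $k_c(s)$ of good gains. It vanishes for $c\le-1$ and is the linearization of $M^0$ for $2h\le|c|\le3h$.

\medskip\noindent\textbf{Step 4: assembly.}
For $|c|\ge2h$, put $\eta=\Lambda^{-1}(x-x_c(s))$ and
\[
M^1=\mu_c(s)+\kappa\,\beta(|\eta|)\,k_c(s)\eta,
\]
where $\beta\in[0,1]$ is a cutoff equal to $1$ near $0$. Since $\kappa\partial_c\eta=-e+O(|\eta|)$, we have
\[
\partial_cM^1=(1-\beta)b+\beta\,(b-k_ce)+O\big(|\eta|\beta+|\eta||\beta'|\big).
\]
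Choose $\beta$ with small support and with $|t\beta'(t)|$ small, by letting it vary on a logarithmic scale. Then $\partial_cM^1$ is bounded above and away from zero.

For $2h\le|c|\le3h$, both $M^0$ and $M^1$ are within $O(\delta h)$ of $\mu_c$ and have $c$-derivative at least $1/2$. They also agree to first order along the periodic solutions. Joining them by a cutoff in $c/h$ therefore preserves monotonicity and the exponential stability of these solutions. The result $M$ satisfies (i) and (ii). For (iii), take the set of Step~1 for $|c|\le2h$ and the periodic solutions for $|c|\ge2h$. Since $c'=0$, asymptotic stability can be checked locally in $c$. \hfill$\square$

\subsection{The Control Law}
Let $E=\diag(d_i)$. Fix $\Omega\ge4$ so large that, for all $\nu\ge\Omega$, the field
\begin{equation}\label{cone}
F(\Xi,1)-\nu E\Xi
\end{equation}
contracts Euclidean distances at rate at least $1$ on $\{\|\Xi\|\le1\}$, and decreases $\|\Xi\|$ at rate at least $2$ on $\{1/3\le\|\Xi\|\le1\}$. For $\nu=\Omega$, it has a zero $\Xi_*$ with $\|\Xi_*\|<1/3$. When $a>0$ we put $\Xi=\Delta_{1/a}\xi$. Then $\Xi=\Xi_*$ means $\mu=-\Omega$ and $x=x_*$.

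Take $M$ from Theorem~\ref{T1}. On $\{Y>0\}$, the equation
\[
\mu=M(c,s,x)
\]
defines $c$ as a smooth function of the state. So $\kappa$, $\vartheta$ and $y=\Lambda^{-1}x$ become functions of the state too. Since $\dot\mu=\mu^2-U/Y$, the velocity $\dot\vartheta$ is a strictly decreasing affine function of $U$.

A compact asymptotically stable set has a smooth strict Lyapunov function \cite{Wil}. We may thus choose a smooth $W(c,s,y)\ge0$ that vanishes exactly on $\mathcal A$, has $\{W\le3\}$ compact, and satisfies $W'<0$ on $\{0<W\le3\}$ for the frozen system. After multiplying $W$ by a constant, we may assume that $\|\Xi\|<1/2$ whenever $W\le3$ and $c$ is close to $-\Omega$.

With $q=\max(4,\max_il_i)$ and a small $\epsilon>0$, define
\[
Z=Y\kappa^q,\qquad \Theta=\max\{W,\ Z/\epsilon,\ -(c+\Omega)/\epsilon\}.
\]
Let $\mathcal T=\{\Theta<3\}$ and $\mathcal N=\{\Theta\le2\}$, both taken inside $\{Y>0,\ c\in I\}$.

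Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $g$ be smooth and nonincreasing on $(-\infty,3)$, with $g=1$ on $(-\infty,1]$, $g(2)=-1$, and $g\to-\infty$ at $3$. On $\mathcal T$, let $U_1$ be the value of $U$ for which $\dot\vartheta=\epsilon g(\Theta)$. The controller is
\begin{equation}\label{law}
U_0=\Omega a+\rho^{1/2}\chi\big(a/\|\xi\|\big),\qquad
U=\begin{cases}\min(U_0,U_1)&\text{on }\mathcal T,\\ U_0&\text{elsewhere,}\end{cases}
\end{equation}
with $U(0)=0$. We call the second term of $U_0$ the \emph{push}.

\section{Finite-Time Stability Analysis}
\subsection{Local Stability}
\begin{thm}\label{T2}
Every system \eqref{aff} satisfying (A1) and (A2) has an admissible feedback near $0$ that makes the origin finite-time stable. The settling time is bounded on a neighbourhood of the origin.
\end{thm}

\noindent\textbf{Proof.} We use \eqref{law}. We first choose $\epsilon$ small, and then work in a ball $\{\rho<\rho_1\}$ with $\rho_1$ small in terms of $\epsilon$.

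\medskip\noindent\textbf{Step 1: estimates.}
Let $Y>0$, $c\in I$ and $Z\le1$. By Theorem~\ref{T1}(i), $|a|\le2Y\kappa$ and $Y\kappa\le3\rho$. Where $y$ is bounded, we also have $\rho\le CY\kappa$, because $l_i\ge1$. There the remainder $R_i$ contributes at most $CY\kappa^{l_i+1}$ to $\dot y_i$. Hence
\begin{equation}\label{est1}
\dot y=\kappa\big[G_c(y,w)+O(Z+|\dot\vartheta|)\big],\qquad \dot W=\kappa\big[W'+O(Z+|\dot\vartheta|)\big].
\end{equation}
Differentiating $\mu=M$ and using Theorem~\ref{T1}(ii), we get, for all $y$,
\begin{equation}\label{est2}
\partial_cM\;\dot\vartheta=-U/(Y\kappa^2)+O(1).
\end{equation}
The constants in \eqref{est1} and \eqref{est2} do not depend on $\epsilon$.

By \eqref{est2}, $U_1\ge-CY\kappa^2\ge-CY^{1/2}$. Thus $|U|\le C\rho^{1/2}$. On $\mathcal T$ we have $\rho\le CY^{1-1/q}$, so the closure of $\mathcal T$ meets $\{Y\le0\}$ only at the origin. At its other boundary points $U_1\to+\infty$. The feedback is therefore admissible.

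Let $\dot\vartheta_0$ be the velocity produced by $U_0$, and let $Z<3\epsilon$. If $c\ge-1$, then $\mu\ge-1$ and $a\le Y\le\|\xi\|$. The push is then at least $Y^{1/2}\ge Y\kappa^2Z^{-1/2}$, and \eqref{est2} gives $\dot\vartheta_0\le-1$. If $c\le-1$, then $\mu=c$ and
\begin{equation}\label{est3}
\dot\vartheta_0\le c(c+\Omega)/\kappa^2 .
\end{equation}
Equality holds on $\mathcal T\cap\{c\le-\Omega+\epsilon\}$, where the push vanishes, and there $|\dot\vartheta_0|\le\epsilon$. Put
\[
\mathcal G=\{Y>0,\ Z<3\epsilon,\ c>-\Omega+\epsilon\},\qquad \mathcal D=\{Y>0,\ c\le-\Omega+\epsilon\}.
\]
On $\mathcal T$ we have $\dot\vartheta=\max(\dot\vartheta_0,\epsilon g(\Theta))$. This gives three facts.
\begin{itemize}
\item[(a)] On $\mathcal N$, $|\dot\vartheta|\le\epsilon$. On $\{\Theta\le1\}$, $\dot\vartheta=\epsilon$.
\item[(b)] On $\mathcal G\setminus\mathcal N$, $\dot\vartheta\le-\epsilon'$ for a constant $\epsilon'>0$.
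\item[(c)] Outside $\mathcal G\cup\mathcal N$, $U=U_0$.
\end{itemize}
Finally, $Z\ge\epsilon$ forces $c\ge1$, because $Y<\rho_1$. In that case $\mu\ge0.6c$, and so
\begin{equation}\label{est4}
\tfrac{d}{dt}\ln Z=-\mu+qc\,\dot\vartheta\le-\tfrac12\qquad\text{on }(\mathcal G\cup\mathcal N)\cap\{Z\ge\epsilon\}.
\end{equation}

\medskip\noindent\textbf{Step 2: motion in $\mathcal N$.}
Suppose $1\le\Theta\le2$. Each term that attains the maximum $\Theta$ decreases at a rate bounded below. For the three terms, this follows from (a) with \eqref{est1}, from \eqref{est4}, and from equality in \eqref{est3}, respectively. Hence $\mathcal N$ is forward invariant, and after a bounded time $\Theta\le1$.

From then on $\dot\vartheta=\epsilon$. Since $|\vartheta|<\pi/2$, the solution leaves the chart within a further time $\pi/\epsilon$. As $Z$ is bounded, this means $Y\to0$, and then $\rho\le CY^{1-1/q}\to0$. Throughout, $\frac d{dt}\ln(Y\kappa)=-\mu+c\dot\vartheta\le C$, so $\rho$ grows by at most a bounded factor.

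\medskip\noindent\textbf{Step 3: motion under $U_0$.}
For any control, $\frac d{dt}\|\xi\|^m\le C\rho^m$. Under $U_0$, we have $\frac d{dt}|a|\le\Omega|a|$ whenever $|a|\ge2\|\xi\|$. Hence $\max(|a|,2\|\xi\|)$ grows at most exponentially.

While $a<\|\xi\|$, we have $\dot a\ge\rho^{1/2}/2\ge|a|^{1/2}/2$. Within time $8\rho_1^{1/2}$, the solution therefore reaches the origin or the cone $\{a>0,\ \|\Xi\|\le1\}$. In this cone, $\dot\Xi$ equals \eqref{cone} with $\nu=U_0/a\ge\Omega$, up to $O(\rho)$. After one more unit of time, $\|\Xi\|\le1/3$ and the push is off. Then $\Xi$ converges exponentially to within $O(\rho_1)$ of $\Xi_*$. At $\Xi_*$ we have $W=0$ and $c=-\Omega$. So a solution under $U_0$ reaches the origin or $\mathcal N$ in bounded time.

\medskip\noindent\textbf{Step 4: conclusion.}
By (c) and Step~3, a closed-loop solution reaches the origin or $\mathcal G\cup\mathcal N$ in bounded time. In $\mathcal G\setminus\mathcal N$, fact (b) and \eqref{est4} show that it enters $\mathcal N\cup\mathcal D$ within time $\pi/\epsilon'$. During this phase $c$ decreases within $I$ and $\dot Y\le CY$. Hence $Y\kappa$, and with it $|a|$ and $\|\xi\|$, stays below a constant times the value of $\rho$ at the start of the phase.

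The set $\mathcal D=\{0<(\Omega-\epsilon)Y\le a\}$ is forward invariant under $U_0$. By (c) and Step~3, a solution in $\mathcal D$ reaches $\mathcal N$ in bounded time. Step~2 then applies.

There are at most four phases. Each has bounded duration and increases $\rho$ by at most a bounded factor. So, for small $\rho(0)$, the solution stays in $\{\rho<\rho_1\}$, satisfies $\rho(t)\le C\rho(0)$, and reaches the origin by a fixed time. The same bound shows that no solution can leave the origin. \hfill$\square$

\subsection{Almost Global Stability of Quantum Systems}
\begin{thm}\label{T3}
For the system \eqref{schr}, suppose that $\lambda_n$ is a simple eigenvalue of $H_0$. The following are equivalent.
\begin{itemize}
\item[(i)] The system is controllable.
\item[(ii)] Some admissible feedback makes $|\psi_f\rangle$ finite-time stable.
\item[(iii)] For every $\bar u>0$, there is such a feedback on all of $\PP$, with $|u|\le\bar u$, whose basin is open and has full measure. Its settling time is bounded on compact subsets of the basin.
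\end{itemize}
\end{thm}
The basin cannot be all of $\PP$, which is compact and not contractible \cite{BB3}.

\medskip\noindent\textbf{Proof.} Clearly (iii) implies (ii). If (ii) holds, the group orbit of the target contains a neighbourhood of it, which gives (i).

Assume (i), and let $u^{\rm in}$ be the feedback of Theorem~\ref{T2}. By Kurzweil's converse theorem for continuous vector fields \cite{Kur}, the closed loop has a smooth positive definite function $V$ near the target with $\dot V<0$ off the target. Choose a small compact neighbourhood $\mathcal B=\{V\le\ell\}$ on which $|u^{\rm in}|<\bar u$ and the settling time is bounded.

\medskip\noindent\textbf{Step 1: an outer feedback.}
Use the normalized unitarily invariant volume on $\PP$, and put
\[
\varphi=\int_\PP|\psi_n|^{2k}-|\psi_n|^{2k}.
\]
The $k$th root of the integral tends to $1$. So, for large $k$, $\varphi>0$ outside the interior of $\mathcal B$.

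Real polynomials of bidegree $(k,k)$ in $(\psi,\bar\psi)$ form a finite-dimensional space of functions on $\PP$. Each $f_j$ acts on it as a skew-adjoint operator. By (i), the common kernel consists of the constants, so the ranges together span the functions of mean zero. Hence $\varphi=\sum_{j=0}^rf_jm_j$ for smooth functions $m_j$. With a large constant $C_0$, put $\varrho=C_0+m_0>0$ and $u_j^{\rm out}=m_j/\varrho$. Then $|u^{\rm out}|<\bar u$, and the closed-loop field $f^{\rm out}$ satisfies $\dv(\varrho f^{\rm out})=\varphi$.

\medskip\noindent\textbf{Step 2: joining the feedbacks.}
Near $\partial\mathcal B$, approximate $u^{\rm in}$ by a smooth $\tilde u$ that still gives $\dot V<0$ and has $|\tilde u|<\bar u$. Put $D=\sum_j(\tilde u_j-u_j^{\rm out})f_j$. On the compact set $\partial\mathcal B\cap\{f^{\rm out}V\ge0\}$, we have $DV<0$. Take a cutoff $\alpha\in[0,1]$ that equals $1$ on this set and has compact support in $\{DV<0\}$.

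Outside $\mathcal B$, use
\[
u=u^{\rm out}+\beta(V)\,\alpha\,(\tilde u-u^{\rm out}),\qquad \beta(V)=\exp\Big(1-\frac{\delta}{\ell+\delta-V}\Big),
\]
with $\beta=0$ beyond the collar $\{\ell\le V<\ell+\delta\}$. Then $\dot V<0$ on $\partial\mathcal B$. Since $\beta'\le-\beta/\delta$,
\[
\dv\big(\varrho(f^{\rm out}+\beta\alpha D)\big)\ge\varphi+\beta\big[\dv(\varrho\alpha D)+\delta^{-1}\varrho\alpha|DV|\big].
\]
The function $\dv(\varrho\alpha D)$ vanishes at the zeros of $\alpha$, because $\alpha\ge0$. Hence $\alpha|DV|$ is bounded below where $\dv(\varrho\alpha D)\le-\varphi/2$. The right side is therefore positive for small $\delta$.

In a thin collar inside $\mathcal B$, interpolate convexly to $u^{\rm in}$. This keeps $\dot V<0$. The resulting feedback is admissible and bounded by $\bar u$, and $\mathcal B$ lies in its basin.

\medskip\noindent\textbf{Step 3: the basin.}
The states that never enter $\mathcal B$ form a compact forward invariant set. If it had positive measure, its $\varrho$-weighted volume would increase strictly under the flow, which contradicts invariance. So it is a null set. A compact subset of the basin enters any neighbourhood of the target in bounded time, and Theorem~\ref{T2} then bounds the settling time. \hfill$\square$

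\section{Examples}\label{S5}
\textbf{Ladders with one field.}
Let $n\ge3$ and $\lambda_1<\dots<\lambda_n$, with distinct consecutive gaps. Let $H_1$ be tridiagonal with all entries next to the diagonal nonzero. The operator $\ad H_0$ separates the transitions, which then generate $\mathfrak{su}(n)$. By Theorem~\ref{T3}, this one field stabilizes the target in finite time.

However, the settling time cannot tend to zero at the target under any admissible feedback. Otherwise the time-reversed system would be small-time locally controllable. Sussmann's necessary condition \cite[Prop.~6.3]{Sus}, see also \cite[Thm.~1.10]{BM}, would then place $\ad_{f_1}^2f_0(0)$ in the span of the vectors $\ad_{f_0}^kf_1(0)$. These vectors have zero $z_{n-2}$-component, whereas that of $\ad_{f_1}^2f_0(0)$ has modulus
\[
\big|(H_1)_{n-2,n-1}(H_1)_{n-1,n}(\lambda_n-2\lambda_{n-1}+\lambda_{n-2})\big|\ne0 .
\]
In particular, no closed loop has a continuous positive definite $V$ with $\dot V\le-cV^\alpha$, where $c>0$ and $0<\alpha<1$.

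\medskip\noindent\textbf{A resonance that no constant field removes.}
Let
\[
H_0=\diag(1,-1,0),\qquad H_1=\begin{bmatrix}0&i&1\\-i&0&1\\1&1&0\end{bmatrix}.
\]
For every real $\gamma$, the matrix $H_0+\gamma H_1$ has zero trace and zero determinant. The two transitions from its null vector thus have the same frequency. The linearization there is uncontrollable for every $\gamma$, so the hypotheses of \cite{MRT,BCMR} fail.

On the other hand, $\ad H_0$ isolates the transition between levels $1$ and $2$, which generates $\mathfrak{su}(2)$. This algebra acts irreducibly over $\R$ on the couplings to level $3$, so the whole of $\mathfrak{su}(3)$ is generated. Theorem~\ref{T3} therefore applies.

\section{Conclusion}
For an eigenstate with a simple eigenvalue, controllability is necessary and sufficient for almost global finite-time stabilization by continuous time-invariant feedback. Simplicity cannot just be omitted. If $H_0=0$ and there are fewer than $2n-2$ control fields, independent at the target, then Brockett's condition \cite{Bro} fails even when the system is controllable. A criterion for degenerate targets and explicit bounds on the settling time remain to be found.

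\section*{Appendix}
The first two lemmas are variants of known results \cite{BS,Son}. We include proofs of the forms that we use.

\begin{lemma}\label{L1}
Let finitely many smooth fields $g_k$ be bracket generating at $0\in\R^D$. Give them integer weights $w_k\ge0$, and suppose that those of weight $0$ vanish at $0$. Let $E_1,\dots,E_D$ be brackets whose values at $0$ form a basis adapted to the filtration by total weight. Use the coordinates $x\mapsto e^{x_DE_D}\circ\dots\circ e^{x_1E_1}(0)$, and give $x_i$ the weight of $E_i$. Then each $g_k$ is a homogeneous polynomial field $\hat g_k$ of degree $-w_k$ plus terms of higher degree. The $\hat g_k$ are bracket generating everywhere.

Suppose moreover that $w_k=k$ and that $Dg_0(0)$ has only nonzero imaginary eigenvalues. Then a linear change within each weight turns $\dot x=\sum_kv^k\hat g_k$ into a \emph{neutral chain}
\begin{equation}\label{chain}
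\dot X_k=i\nu_kX_k+P_k(X_1,\dots,X_{k-1},v),\qquad X_k\in\mathbb C,\quad\nu_k>0,
\end{equation}
where $P_k$ is polynomial in $v$ and in the real and imaginary parts of its other arguments.
\end{lemma}

\noindent\textbf{Proof.} In these coordinates, $\partial^\alpha f(0)=E_1^{\alpha_1}\cdots E_D^{\alpha_D}f(0)$. Every bracket is a combination of the $E_i$ of no greater weight, plus a field of no greater weight that vanishes at $0$. Reorder a product of brackets by the Poincar\'e--Birkhoff--Witt procedure, moving the vanishing fields to the left. At $0$, it becomes a combination of the $\partial^\alpha$ of no greater weight.

A function therefore has weighted order greater than $w$ exactly when all products of weight at most $w$ annihilate it at $0$. So $g_k$ lowers the order by at most $w_k$. The brackets of the $\hat g_k$ corresponding to the $E_i$ equal $\partial_i$ at $0$, and homogeneity extends the rank condition to all points. Finally, $Dg_0(0)$ and $D\hat g_0(0)$ have the same spectrum, and triangularizing each diagonal block gives \eqref{chain}. \hfill$\square$

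\begin{lemma}\label{L2}
Let $H_\pi(v)$ belong to a finite-dimensional Lie algebra of complete vector fields, and let $\bar v_\pi(t)$ be inputs. Suppose that they are analytic in $v$ and $t$, respectively, and that $H_\pi$, $\partial_vH_\pi$ and $\bar v_\pi$ are jointly continuous as $\pi$ ranges over a compact set. Let $\mathfrak g_\pi$ be the smallest subspace that contains all $\partial_vH_\pi(v)$ and is invariant under all $\ad H_\pi(v)$. Assume that it spans every tangent space.

Given $\delta,T>0$ and a compact set $K$, there is a smooth $\phi$, supported in $(0,T)$ and with $|\phi|<\delta$, with the following property. For every $\pi$, the linearization of $\dot x=H_\pi(v)$ along any solution from $K$ with input $\bar v_\pi+\phi$ is controllable on $[0,T]$. This persists under uniformly small changes of the input. If $\mathfrak g_\pi$ does not depend on $\pi$, then $K$ may be the whole space.
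\end{lemma}
In our applications, the algebra consists of the polynomial fields of nonpositive degree.

\medskip\noindent\textbf{Proof.} For a solution $x$ and an adjoint solution $\eta$, the functional $\lambda(Q)=\eta\,Q(x)$ on $\mathfrak g_\pi$ obeys $\dot\lambda=\lambda\circ\ad H_\pi(v)$. Controllability means that the output $\lambda(\partial_vH_\pi(v))$ is not identically zero when $\eta\ne0$. It suffices to treat a compact set of initial pairs $(\pi,\lambda)$ with $\lambda\neq0$. These come from $x\in K$ and $|\eta|=1$, or from the unit sphere of $\mathfrak g_\pi^*$ in the last case.

For each pair, some polynomial $\phi^*$ with $|\phi^*|<\delta$ gives a nonzero output. Otherwise, by approximation, the output would vanish for all short piecewise constant inputs near $\bar v_\pi(0)$. Differentiating in their durations and using analyticity in $v$ would give $\lambda=0$.

The same $\phi^*$ works for nearby pairs and starting times. By analyticity in $t$, it works on arbitrarily short intervals. Take a finite cover, and apply initial segments of the corresponding $\phi^*$ one after another, joined smoothly. If the total time is short, each pair stays within one member of the cover, so its output is nonzero. Persistence follows from compactness. \hfill$\square$

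\medskip
Below, \emph{ultimately bounded} means that all solutions enter and remain in one ball, after a time that is bounded on bounded sets, uniformly in the parameters.

\begin{lemma}\label{L3}
Consider a chain \eqref{chain} given by Lemma~\ref{L1}, and let $\delta>0$ be small.
\begin{itemize}
\item[(a)] There is a smooth feedback $v^0(\tau,X)$, for $|\tau|\le2$, with $|v^0-\tau/2|+|\partial_\tau v^0-1/2|<\delta$, whose closed loop is ultimately bounded.
\item[(b)] Add the equation $\dot\sigma=v$, and let $1\le|\tau|\le3$. There is a trigonometric polynomial $\phi(\sigma)$, with $|\phi|<\delta$, such that the input $\tau(1+\phi)$ has a periodic solution $\bar X_\tau(\sigma)$ with no multiplier equal to $1$. This solution is globally asymptotically and locally exponentially stabilized by a smooth periodic feedback
\[
v^1=\tau(1+\phi(\sigma))+m\big(\tau,\sigma,X-\bar X_\tau(\sigma)\big),\qquad m(\tau,\sigma,0)=0,
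\]
where $m$ is arbitrarily small in $C^1$. For a chain of length one, we may take $\phi=0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} For (a), each large mode serves as the clock of a small oscillating input that makes the linearization controllable.

\medskip\noindent\textbf{Step 1: reference solutions.}
The group $\Gamma=\sum_k\mathbb Z\nu_k$ is free of finite rank, so there is an integer $K\ge2$ with $\nu_k\notin K\Gamma$ for all $k$. Introduce parameters $\pi=(\tau,b_1,b_2,\dots)$, with $b_k\in\mathbb C$ and $|b_k|\le2$. Their nominal motion is $\dot\tau=0$, $\dot b_k=i\nu_kb_k$. Let $\alpha$ be a cutoff with $\alpha=0$ on $[0,1]$ and $\alpha(2)=1$. Put
\[
\bar v(\pi)=\tau/2+\sum_k\alpha(|b_k|)\,\phi_k(K\arg b_k),
\]
where the $\phi_k$ are small trigonometric polynomials. All frequencies lie in $K\Gamma$, so solving \eqref{chain} mode by mode gives a smooth solution $\bar X(\pi)$.

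For \eqref{chain}, the space $\mathfrak g_\pi$ of Lemma~\ref{L2} is fixed. It spans the tangent space at $0$, where the drift vanishes, and hence everywhere by homogeneity. Use that lemma to choose the $\phi_k$ in turn, each much smaller than the previous ones. Then the linearization along $\bar X$ is controllable whenever some $|b_k|=2$.

Let $\Pi_j$ be the set of parameters with $b_1=\dots=b_j=0$. Let $\Pi_j^*$ be its subset where some $|b_k|=2$. Starting from $v_0=\bar v$, we construct feedbacks $v_j(\pi,X_1,\dots,X_j)$ on $\Pi_j$ that equal $\bar v$ at $\bar X$. They give the first $j$ equations two properties.
\begin{itemize}
\item[(P1)] The solutions are ultimately bounded, even under sufficiently small bounded perturbations of the input and of $\dot\pi$.
\item[(P2)] On $\Pi_j^*$, without perturbation, $\bar X$ is uniformly globally asymptotically and locally exponentially stable.
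\end{itemize}
All functions of $\pi$ will be constant in $b_k$ on the disc $|b_k|\le1$.

\medskip\noindent\textbf{Step 2: damping the $j$th mode.}
Use the input $v_{j-1}+\omega$ with $\pi\in\Pi_{j-1}^*$. Let $\eta$ be the deviation of the first $j-1$ modes from $\bar X(\pi)$, and let $\eta_j$ be that of the $j$th. For $\omega=0$, the linearized equation of $\eta$ has an exponentially decaying transition matrix $\Phi(t)$, and that of $\eta_j$ has the form $\dot\eta_j=i\nu_j\eta_j+D(\pi)\eta$. Put
\[
\Psi(\pi)=\int_0^\infty e^{-i\nu_jt}D(\pi_t)\Phi(t)\,dt,\qquad S=\eta_j+\Psi(\pi)\eta .
\]
The function $\Psi$ is smooth near $\Pi_{j-1}^*$. We extend $\Psi\eta$ by cutoffs in $\pi$ and in $\eta$, equal to $1$ on $\Pi_{j-1}^*$ and on the ultimate bound. There, for a smooth function $\beta(\pi)$,
\begin{equation}\label{fw}
\dot S=i\nu_jS+\beta(\pi)\omega+O(|\eta|^2+\omega^2).
\end{equation}
Perturbations add a term of their own size. By controllability and compactness, there is $T$ such that
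\[
\int_0^T\big[\Re\big(\bar S_0e^{-i\nu_jt}\beta(\pi_t)\big)\big]^2dt\ge|S_0|^2/C\qquad\text{for all }S_0\in\mathbb C .
\]
We also take $T$ so large that $\|\Phi(T)\|\le1/4$. With a small $\gamma>0$, choose
\[
\omega=-\gamma\,\Re(\bar S\beta)\big/\sqrt{1+|S|^2}.
\]

Suppose that $\pi$ stays in $\Pi_{j-1}^*$ and that the perturbations are at most $\gamma^2$. By (P1) and (P2) for $j-1$, we have $|\eta|\le C\gamma$ after a transient. By \eqref{fw}, $|S|$ then decreases by at least $\gamma/C$ over each interval of length $T$ that starts with $|S|\ge1$. Without perturbation, and when $|S|\le2$, one such interval gives
\[
|S|_{\rm new}\le(1-\gamma/C)|S|+C\gamma|\eta|,\qquad |\eta|_{\rm new}\le\tfrac12|\eta|+C\gamma|S| .
\]
So $|S|+\gamma^{1/2}|\eta|$ decays geometrically.

\medskip\noindent\textbf{Step 3: reading the clock from the state.}
Put $Q=R+\sum_{k<j}|X_k|^{m_k}$, with a large constant $R$ and even integers $m_1\gg\dots\gg m_{j-1}\gg1$. The input is bounded and the chain is triangular, so $(|\dot Q|+|P_j|)/Q\to0$ uniformly as $R\to\infty$.

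Let $b_j=\operatorname{sat}(X_j/Q)$. Here $\operatorname{sat}$ is a smooth radial map into the disc of radius $2$, equal to the identity on the unit disc and of modulus $2$ outside the disc of radius $3$. Define $v_j$ by substituting this $b_j$ into $v_{j-1}+\omega$. For large $R$, we have $|\dot b_j-i\nu_jb_j|\le\gamma^2/2$ along every solution.

By (P1) for $j-1$, the lower modes and $Q$ are ultimately bounded, and $|X_j|$ then changes at a bounded rate. While $|X_j|\ge3Q$, the parameter lies in $\Pi_{j-1}^*$, and Step~2 decreases $|S|$ after a bounded transient. This proves (P1).

If $\pi\in\Pi_j^*$, the extended parameter always lies in $\Pi_{j-1}^*$, so eventually $|S|\le2$. For large $R$ this implies $|b_j|<1$. The variable $b_j$ then has no effect, and the last estimate of Step~2 gives (P2).

The final $v_j$ is the required $v^0$. The bounds in (a) hold because the $b_j$ do not involve $\tau$, and each $\omega$ is $O(\gamma)$ together with its $\tau$-derivative.

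\medskip\noindent\textbf{Step 4: proof of (b).}
Take the period in $\sigma$ so short that it lasts less than $2\pi/\max\nu_k$ in real time. Then no multiplier equals $1$, so the periodic solution exists and is bounded uniformly for small $\phi$.

The system in $(\sigma,X)$ is bracket generating at an equilibrium of a nonzero constant input, where one of its fields is a multiple of $\partial_\sigma$. The orbit of this point contains a whole $\sigma$-line and projects onto all $X$. By analyticity, the rank condition holds everywhere. With $\sigma$ as time, Lemma~\ref{L2} now gives a $\phi$ that makes all the linearizations controllable. For a chain of length one, $P_1$ is a nonzero multiple of a positive power of $v$, and $\phi=0$ suffices.

The deviations satisfy $d\eta_k/d\sigma=(i\nu_k/v)\eta_k+\tilde P_k(\tau,\sigma,\eta_1,\dots,\eta_{k-1},v)$. Apply Step~2 to each mode in turn, with time $\operatorname{sign}(\tau)\sigma$, parameter $(\tau,\sigma)$, and the nominal rotation in place of $e^{i\nu_jt}$. The dependence of the rotation on $v$ adds to \eqref{fw} only quadratic terms and $iS$ times a real quantity of size $O(|\eta|+|\omega|)$. The latter leaves $|S|$ unchanged and alters its phase by $O(\gamma)$ over time $T$. The same estimates therefore give (P1) and (P2) for all parameters. The sum $m$ of the damping terms is as small in $C^1$ as we wish. \hfill$\square$

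\begin{lemma}\label{L4}
Let $\eta'=A(s)\eta+B(s)\omega$ be a smooth periodic single-input system in $\R^p$, with $p\ge3$, that is controllable on every interval. Let $e$ be a periodic solution with a smooth periodic input $b>0$. Then there is a smooth periodic stabilizing gain $k$ with $ke<b$.
\end{lemma}

\noindent\textbf{Proof.} Since $bB\not\equiv0$, there is an interval $[s_0,s_2]$ within one period on which $e\ne0$. Put $k=0$ outside it. We make the transition matrix over $[s_0,s_2]$ arbitrarily small, using a piecewise smooth gain with $ke\le b$. Multiplying this gain by a smooth cutoff with values in $[0,1)$, close to $1$ in $L^1$, then proves the lemma. Fix $s_1\in(s_0,s_2)$.

On $[s_0,s_1]$, first apply a gain $k^0$ with $k^0e=b$, so that $e$ becomes a free solution. In coordinates transported by the resulting flow, the quotient by $e$ is a controllable system $\bar\eta'=\bar B\omega$. Let $\Gamma(s)=\int_s^{s_1}\bar B\bar B^T$, and add the feedback $\omega=-\bar B^T(\Gamma(s)+\gamma I)^{-1}\bar\eta$. This does not change $ke$. Along solutions, $(\Gamma(s)+\gamma I)^{-1}\bar\eta$ is constant. As $\gamma\to0$, the transition matrix thus converges to a matrix $\Phi_1$ with range in $\R e(s_1)$.

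On $[s_1,s_2]$, start with $k=0$ and follow the free solution $\eta$ from $e(s_1)$. It cannot stay parallel to $e$. Otherwise $B$ would be parallel to a free solution, contradicting controllability. From a time at which $\eta\notin\R e$, steer $\eta$ to $0$ at $s_2$ by a smooth input.

Now perturb this input on a short initial interval, on which $\eta$ stays off the line $\R e$. By controllability, this can add any small free solution to the rest of the path. The free solutions that make the path meet $\R e(s)$ form a smooth two-parameter family, which is a null set because $p\ge3$. We obtain a pair $(\eta,\omega)$ that avoids the line and has $\eta(s_2)$ arbitrarily small. Along it, choose $k$ with $k\eta=\omega$ and $ke=0$.

The transition matrix $\Phi_2$ over $[s_1,s_2]$ then makes $\Phi_2\Phi_1$ arbitrarily small. It remains to choose $\gamma$ small. \hfill$\square$

\end{document}
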